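# Weighted smoothing splines with discontinuities: Hopcroft-hard, but subquadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubic smoothing spline with discontinuities (CSSD) can be computed exactly with $O(N^2)$ arithmetic operations, and pruned solvers have been observed to run in linear time when discontinuities are frequent. We ask how far the worst case can be improved. For scalar data with arbitrary weights, we show that computing a CSSD exactly is at least as hard as Hopcroft's point–line incidence problem with integer coordinates, whose best known exponent is $4/3$. We then construct weighted equidistant data with $N/3-1$ discontinuities that limit pruning unconditionally. On these data, every exact solver that evaluates an active set of candidates, pruned using past data only, needs $\Omega(N^2)$ evaluations. Every certificate that excludes candidates in batches, through semialgebraic bounds of constant complexity, has size $\Omega(N^{4/3})$. Both constructions use weights of exponentially different magnitudes. In the other direction, we give an exact solver with $O(N^{12/7+\varepsilon})$ arithmetic operations. All results also hold for penalized piecewise linear regression.

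## 1 Introduction

Suppose that a piecewise smooth signal is observed at sites $x_1<\dots<x_N$, with values $y_i\in\mathbb R$ and error variances $\delta_i^2>0$. For parameters $p\in(0,1)$ and $\gamma>0$, a *cubic smoothing spline with discontinuities* (CSSD) is a solution of

$$
\min_{f,J}\; p\sum_{i=1}^N\frac{(y_i-f(x_i))^2}{\delta_i^2}+(1-p)\int_{[x_1,x_N]\setminus J}f''(t)^2\,dt+\gamma|J|. \tag{1}
$$

Here $J$ is a finite set of points between the sites, and $f$ is twice continuously differentiable off $J$. This is the weak rod model of Blake and Zisserman (1987) without creases.

Storath and Weinmann (2024) solve (1) exactly with $O(N^2)$ operations, for arbitrary sites and variances. They also report approximately linear runtimes when the number of discontinuities is proportional to $N$. It is natural to hope that a better pruning strategy would turn this observation into a guarantee. We show that there is a geometric obstacle: a single instance of (1) can test $n$ points against $n$ lines. We also show that the quadratic bound can be lowered.

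Throughout, a solver is *exact* if it returns a global minimizer. As in the quadratic bound, we count arithmetic operations and comparisons at unit cost.

### 1.1 Prior and related work

Segmentation by dynamic programming goes back at least to Bellman (1961). For (1), we know of no earlier worst case bound below $O(N^2)$, and of no hardness result. Pelagatti et al. (2026) obtain fast iterations by passing to a different estimator.

Practical solvers rely on pruning. Storath and Weinmann (2024) use the PELT rule of Killick et al. (2012) and their own FPVI rule (Storath and Weinmann, 2014). Functional pruning compares candidates as functions of the segment parameters (Rigaill, 2015; Maidstone et al., 2017); see Romano et al. (2026) for a recent rule and an overview. Quadratic worst cases for functional pruning are known from the piecewise constant model (Rigaill, 2015). Such examples say nothing about methods that treat many candidates at once.

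*Hopcroft's problem* asks whether any of $n$ given points in the plane lies on any of $n$ given lines. It can be solved in time $O(n^{4/3})$ (Chan and Zheng, 2022), and to our knowledge no smaller exponent has been achieved. Erickson (1996) proved an $\Omega(n^{4/3})$ bound for a class of partitioning algorithms. Our bound on certificates adapts his idea of counting covers, and it uses the point–line grid of Elekes (2002).

The usual way to turn Hopcroft's problem into a minimization problem is to expand a squared point–line residual (see Erickson, 1995). This produces four mixed terms. It does not apply directly to (1), where the two sides of a site interact through only two numbers, the value and the slope of $f$.

Our upper bound combines three known tools: divide and conquer for one-dimensional dynamic programs (see Künnemann et al., 2017), linearization of polynomial inequalities, and the ray shooting structure of Agarwal and Matoušek (1993).

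### 1.2 Contribution

The main contribution is a reduction from Hopcroft's problem with integer coordinates to (1), with scalar weighted data and fixed $p$ and $\gamma$ (Theorem 3). It has two steps. *(i)* We force every optimal partition to consist of triples and one central segment. *(ii)* We let the right end of that segment select a line, and we use geometrically growing weights to let its left end select a point. The partition into triples is then optimal exactly if there is no incidence.

The same construction gives lower bounds for pruning that need no complexity hypothesis and hold on equidistant sites (Theorem 4). Active set methods need $\Omega(N^2)$ evaluations. Certificates made of semialgebraic bounds of constant complexity need size $\Omega(N^{4/3})$, even if all candidates that an active set method could discard are removed for free.

Finally, we solve (1) with $O(N^{12/7+\varepsilon})$ operations (Theorem 5). Hence the optimal exponent for (1) is at most $12/7$. It is at least $4/3$ unless Hopcroft's problem with polynomially bounded integer coordinates has a smaller exponent.

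The lower bounds concern exact minimization, and they use variances whose ratios are exponentially large in $N$. Each input number nevertheless has a short floating point description.

## 2 Lower bounds and a subquadratic solver

### 2.1 Reformulation and basic properties

We divide (1) by $\gamma$ and put $w_i=p/(\gamma\delta_i^2)$ and $\lambda=(1-p)/\gamma$. A *segment* $I=\{l:r\}$ is a set of consecutive indices. Its spline energy is

$$
E(I)=\min_f\ \sum_{i=l}^r w_i(y_i-f(x_i))^2+\lambda\int_{x_l}^{x_r}f''(t)^2\,dt .
$$

The minimum is the same over $C^2$ and over the Sobolev space $H^2$, and we use the latter. Solving (1) amounts to finding a partition $\mathcal P$ of $\{1:N\}$ into segments that minimizes

$$
\operatorname{cost}(\mathcal P)=\sum_{I\in\mathcal P}(1+E(I));
$$

see Storath and Weinmann (2024, Section 2.2). The optimal costs $F_r$ of the first $r$ data points satisfy

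$$
F_0=0,\qquad F_r=\min_{l\le r}\ F_{l-1}+1+E(\{l:r\}). \tag{2}
$$

For $l\le m<r$, we split a segment at $x_m$ and prescribe the *state* $u=(f(x_m),f'(x_m))\in\mathbb R^2$. With minima taken over functions having this state, let

$$
\begin{aligned}
P_{l,m}(u)&=F_{l-1}+1+\min_f\Big(\sum_{i=l}^m w_i(y_i-f(x_i))^2+\lambda\int_{x_l}^{x_m}f''^2\Big),\\
Q_{m,r}(u)&=\min_f\Big(\sum_{i=m+1}^r w_i(y_i-f(x_i))^2+\lambda\int_{x_m}^{x_r}f''^2\Big).
\end{aligned}
$$

Both are convex quadratic polynomials in $u$. Two $H^2$ functions with the same state can be joined, so

$$
F_{l-1}+1+E(\{l:r\})=\min_u\ P_{l,m}(u)+Q_{m,r}(u). \tag{3}
$$

If $N$ is divisible by three, $\mathcal T$ denotes the partition into consecutive triples.

### 2.2 Reduction to the search for a single segment

We first show that (1) contains the following auxiliary problem. We are given finitely many *cores*, indexed by consecutive integers $k$. Core $k$ has an integer site $\xi_k$, a value $\eta_k$, a weight $\omega_k\ge1$ and a *discount* $d_k\ge0$. The sites increase with $k$.

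The cores $k=-1,0,1$ form the *anchor*, and they have $\xi_k=k$ and $\eta_k=d_k=0$. Any two adjacent cores that are not both in the anchor are at distance at least $3$.

A *window* $G$ is a set of consecutive cores containing the anchor. Its *excess* is

$$
X(G)=\min_{v\text{ affine}}\ \sum_{k\in G}\big(\omega_k(\eta_k-v(\xi_k))^2-d_k\big).
$$

The anchor has excess zero. The question is whether some window has negative excess.

Let $Z$ be a power of two that exceeds a sufficiently large absolute constant. We also require $Z$ to bound $1/\lambda$, the number of cores, and all $|\xi_k|$, $|\eta_k|$, $\omega_k$ and $d_k$. Put

$$
\theta=Z^{-5},\qquad \sigma=Z^{-12},\qquad \rho=Z^{-6}.
$$

Each core becomes a data point. Each core outside the anchor is accompanied by a *probe* and a *spike*, and these three points form *block $k$*:

| point | site $x$ | $\rho y$ | $w/\rho^2$ |
|---|---|---|---|
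| core | $\xi_k$ | $\eta_k$ | $\theta\omega_k$ |
| probe | $\xi_k-\operatorname{sign}k$ | $0$ | $4\sigma^2\theta\max(d_k,\theta)$ |
| spike | $\xi_k-2\operatorname{sign}k$ | $1/\sigma$ | $\sigma^2$ |

The blocks and the anchor are the segments of $\mathcal T$. Let $\mathcal P_G$ be the partition obtained by merging the anchor with the blocks of a window $G$.

The idea is as follows. A long segment cannot follow a spike and pays about $1$ for it, which is the price of one more segment. A block on its own follows its spike, but then pays about $\theta d_k$ at the probe. The factor $\rho$ makes all splines nearly affine.

To state this precisely, write $\operatorname{sp}(I)$ for the number of spikes in $I$. For affine $v$, put

$$
C(I;v)=\sum_{i\in I}w_i\big(y_i-v(x_i)/\rho\big)^2 .
$$

**Lemma 1.** *The following statements hold with absolute implied constants.*

1. *If $v$ is affine and $|v|\le Z^5$ on $[-Z,Z]$, then every segment $I$ satisfies*
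$$C(I;v)=\operatorname{sp}(I)+\theta\sum_{\text{cores }k\text{ in }I}\omega_k(\eta_k-v(\xi_k))^2+O(\theta/Z).$$
2. *Block $k$ has spline energy $\theta d_k+O(\theta/Z^2)$, and the anchor has spline energy $0$.*
3. *Every optimal partition is of the form $\mathcal P_G$. For every window $G$,*
$$\operatorname{cost}(\mathcal P_G)=\operatorname{cost}(\mathcal T)+\theta X(G)+O(\theta/Z).$$

All proofs are collected in the supplementary material.

### 2.3 Encoding points and lines

A *configuration* consists of points $(a_i,b_i)$, $1\le i\le n$, and affine functions $v_1,\dots,v_{n'}$ with the following properties:

- the $a_i$ are integers with $a_1\le-4$ and $a_{i+1}\le a_i-3$;
- $b_i\ge3$ for all $i$;
- each residual $|v_j(a_i)-b_i|$ is either $0$ or at least $3$.

We put $v_0=0$, so that all residuals of $v_0$ are at least $3$.

Choose $\Lambda\ge\max(|a_n|,6n'+4)$. Choose $V\ge\max_i b_i$ so large that all $v_j$ belong to

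$$
\mathcal B=\{v\text{ affine}: |v|\le V\text{ on }[-\Lambda,\Lambda]\}.
$$

Let $K\ge32V^2$ and $W\ge8\Lambda^2K^n$ be powers of two. The anchor cores get weight $W$, and we add three kinds of cores.

**Cores for the points.** Point $i$ becomes a core at $a_i$ with value $b_i$, weight $K^i$ and discount $2K^i$. The first $i$ of these cores contribute

$$
L_i(v)=\sum_{k=1}^iK^k\big((b_k-v(a_k))^2-2\big)
$$

to the excess. The outermost term dominates this sum.

**A core that breaks ties.** At site $4$ we place a core with value $3V$, weight $1$ and discount $0$.

**Cores for the lines.** Line $j$ becomes a pair of cores of weight $W$ at the sites $t=6j+1$ and $t+3$. Let $H_0=\{-1,0,1\}$ and $H_j=H_{j-1}\cup\{t,t+3\}$. With $g=v_j-v_{j-1}$, put

$$
e=\frac13\sum_{x\in H_{j-1}}g(x)(t+3-x),\qquad e'=\frac13\sum_{x\in H_{j-1}}g(x)(x-t). \tag{4}
$$

The first core has value $v_j(t)+e$ and discount $0$. The second has value $v_j(t+3)+e'$ and discount

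$$
W\Big(e^2+e'^2+\sum_{x\in H_{j-1}}g(x)^2\Big).
$$

These choices make $v_j$ the least squares line on $H_j$, and the discounts cancel its residual.

**Lemma 2.** *Let $G$ be a window other than the anchor. Suppose that it contains exactly $i\ge0$ point cores and exactly $j\ge0$ complete pairs of line cores.*

1. *If $i,j\ge1$, $v_j(a_i)=b_i$, and $G$ ends with pair $j$, then $X(G)\le-1$.*
2. *If $i=0$ or $v_j(a_i)\ne b_i$, then $X(G)\ge1$.*

Together, the two lemmas give the reduction.

**Theorem 3.** *Fix rational $p\in(0,1)$ and $\gamma>0$. Let $n$ points and $n$ lines in the plane be given by integer coordinates and coefficients of absolute value at most $U$, where $U\ge2$. With $O(n\log(nU))$ operations, one can construct $N\le9n+6$ scalar weighted data points with these properties:*

1. *If no point lies on a line, then $\mathcal T$ is the only optimal partition for (1).*
2. *If some point lies on a line, then $\mathcal T$ is not optimal.*

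*Each $x_i$, $y_i$ and $\delta_i^2$ is a fraction times a power of two, where numerator, denominator and exponent have $O(\log(nU))$ bits.*

*Consequently, an exact solver for (1) with arbitrary sites and variances that uses $O(N^\alpha)$ operations, $\alpha>1$, solves Hopcroft's problem with polynomially bounded integer coordinates in $O(n^\alpha)$ operations.*

Thus it is already Hopcroft-hard to check a proposed solution whose segments all have three points.

### 2.4 Limits of pruning strategies

Theorem 3 yields a lower bound only if Hopcroft's problem is hard. We now give unconditional bounds for two ways of saving work in (2).

**Discarding left bounds.** An *active set method* evaluates (2) at step $r$ for all left bounds $l$ in an active set. It may remove left bounds permanently, based on the data seen so far. PELT and functional pruning are of this kind.

Call a pair $l<r$ *essential* if the first $r$ data points can be extended to the right so that every optimal partition of the extended data has a segment starting at $l$ and containing $r$. An exact active set method must evaluate every essential pair, because it would otherwise fail on that extension.

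**Treating many pairs at once.** A *batch* consists of an index $m$, sets $\mathcal L\subset\{1:m\}$ and $\mathcal R\subset\{m+1:N\}$, and a function $\psi:\mathbb R^2\to\mathbb R$ such that

$$
P_{l,m}(u)\ \ge\ \psi(u)\ \ge\ F_r-Q_{m,r}(u)\qquad\text{for all }u\in\mathbb R^2,\ l\in\mathcal L,\ r\in\mathcal R. \tag{5}
$$

By (3), a batch proves that no pair in $\mathcal L\times\mathcal R$ improves on $F_r$. Its *size* is $|\mathcal L|+|\mathcal R|$, the number of inequalities in (5). It has *complexity $c$* if the graph of $\psi$ is a Boolean combination of at most $c$ polynomial inequalities of degree at most $c$.

Evaluating a single pair corresponds to $\psi=P_{l,m}$. The PELT and FPVI tests correspond to the constants $\psi=F_m+1$ and $\psi=2$. Minima of a few quadratics, and bounds that are piecewise polynomial on a few boxes or ellipses, also have constant complexity.

A *certificate of complexity $c$* is a family of batches of complexity $c$ whose products $\mathcal L\times\mathcal R$ cover all essential pairs. Its size is the sum of their sizes. Nothing is charged for finding the batches, for knowing the values $F_r$, or for inessential pairs.

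**Theorem 4.** *Fix $p\in(0,1)$ and $\gamma>0$. For every integer $q\ge1$ there are scalar weighted data on $N=12q^3+6$ equidistant sites such that:*

1. *$\mathcal T$ is the only optimal partition, so the CSSD has $N/3-1$ discontinuities.*
2. *At least $2q^6=\Omega(N^2)$ pairs are essential.*
3. *Every certificate of complexity $c$ has size $\Omega(N^{4/3}/c^6)$, with an absolute implied constant.*

In particular, a linear number of discontinuities does not guarantee linear time for any exact active set method. Part 3 concerns the certificates defined above, and it is not a bound for arbitrary algorithms.

### 2.5 A subquadratic solver

The two sides of (3) are described by six numbers each. Write

$$
P_{l,m}(u)=u^TAu-2S^Tu+g,\qquad Q_{m,r}(u)-t=u^TBu-2T^Tu+h,
$$

where $t$ is a real parameter that enters only through $h$. The matrix $A+B$ is positive definite (see Section A.5). Therefore

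$$
\det(A+B)\big(F_{l-1}+1+E(\{l:r\})-t\big)=(g+h)\det(A+B)-(S+T)^T(A+B)^*(S+T), \tag{6}
$$

where the star denotes the adjugate.

For symmetric $2\times2$ matrices the adjugate is linear, and $\det(A+B)=\det A+\langle A^*,B\rangle+\det B$ with the trace inner product. Hence the right side of (6) equals

$$
\begin{aligned}
&(g\det A-S^TA^*S)+h\det A+\langle gA-SS^T,B^*\rangle-2(A^*S)^TT\\
&\quad+\langle A^*,hB-TT^T\rangle+g\det B-2S^TB^*T+(h\det B-T^TB^*T).
\end{aligned}
$$

This is an affine function $\varphi_l$, with coefficients depending only on $P_{l,m}$, of the point

$$
z_r(t)=\big(h,\ B^*,\ T,\ hB-TT^T,\ \det B,\ B^*T,\ h\det B-T^TB^*T\big)\in\mathbb R^{13}.
$$

The point $z_r(t)$ is affine in $t$. So minimizing (3) over a set of left bounds amounts to finding where a ray leaves the polyhedron $\bigcap_l\{\varphi_l\ge0\}$. This leads to the following result.

**Theorem 5.** *For every $\varepsilon>0$, a global minimizer of (1) for arbitrary sites and variances can be computed with $O(N^{12/7+\varepsilon})$ operations. With memory restricted to $O(N^{1+\varepsilon})$, it can be computed with $O(N^{11/6+\varepsilon})$ operations.*

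**Remark.** Theorems 3 to 5 also hold for weighted piecewise linear regression with a penalty per segment. This is the case $\lambda=\infty$, in which $f$ is affine on each segment. The proofs only simplify: the comparison of splines with lines becomes an equality, and $P_{l,m}$ and $Q_{m,r}$ are running sums.

## 3 Conclusion and outlook

The quadratic worst case bound for computing a CSSD is not optimal. For general weights, however, a nearly linear exact solver would give a nearly linear algorithm for Hopcroft's problem with polynomially bounded integer coordinates. Active set pruning and batch certificates of constant complexity cannot be nearly linear, whatever the complexity of that problem. These obstacles persist when every segment of the solution has three points.

The gap between the exponents $4/3$ and $12/7$ remains open. We also do not know whether a comparable lower bound holds for equal variances, or for variances with polynomially bounded ratios. The solver of Theorem 5 is an asymptotic result, and we make no claim about its speed or numerical stability in practice.

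## A Supplementary material: proofs

### A.1 Proof of Lemma 1

(1) *Costs of lines.* Suppose that $|v|\le Z^5$ on $[-Z,Z]$. A spike at $x$ contributes $(1-\sigma v(x))^2=1+O(Z^{-7})$ to $C(I;v)$. A probe contributes at most $4\sigma^2\theta Z^{11}=O(Z^{-7})$. There are at most $Z$ of each, and $Z^{-6}=\theta/Z$. This proves part 1.

Let $\bar E(I)=\min_vC(I;v)$. Testing with $v=0$ shows that every partition $\mathcal P$ satisfies

$$
\sum_{I\in\mathcal P}\bar E(I)\le Z+\theta Z^4\le2Z. \tag{7}
$$

Hence a line $v$ attaining $\bar E(I)$ satisfies, at every core in $I$,

$$
|v(\xi_k)|\le Z+\sqrt{2Z/\theta}\le2Z^3. \tag{8}
$$

If $I$ has two cores, the slope of $v$ is at most $4Z^3$ in absolute value. Then $|v|\le Z^5$ on $[-Z,Z]$, so part 1 applies to $v$.

(2) *Splines are nearly lines.* Clearly $E(I)\le\bar E(I)$. Conversely, let $f$ attain $E(I)=D+\lambda R$, where $D$ is its data term and $R=\int f''^2$.

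By Taylor's formula, $f$ differs from its tangent at the first site by at most $(2Z)^{3/2}\sqrt R$ on the segment. The weights $w_i$ sum to at most $\rho^2$. The triangle inequality and the Cauchy–Schwarz inequality give

$$
\bar E(I)\le\big(\sqrt D+\rho(2Z)^{3/2}\sqrt R\big)^2\le\big(1+8\rho^2Z^3/\lambda\big)E(I)\le(1+8Z^{-8})E(I).
$$

By (7), replacing $E$ with $\bar E$ changes the energy of a segment, or the cost of a whole partition, by $O(Z^{-7})=O(\theta/Z^2)$.

(3) *Blocks.* For three equally spaced points with values $y_1,y_2,y_3$ and weights $w_1,w_2,w_3$, the least squares residual is

$$
\frac{(y_1-2y_2+y_3)^2}{1/w_1+4/w_2+1/w_3}.
$$

Put $\tilde d=\theta\max(d_k,\theta)\le Z^{-4}$. For block $k$, the residual is

$$
\frac{\tilde d\,(1+\sigma\eta_k)^2}{1+\tilde d+\tilde d\sigma^2/(\theta\omega_k)}=\tilde d\,\big(1+O(Z^{-4})\big)=\theta d_k+O(Z^{-8}).
$$

Together with step (2), this proves part 2 for the blocks. The anchor has energy zero because its values vanish.

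(4) *Shape of an optimal partition.* Put $\nu(I)=1+\bar E(I)-\operatorname{sp}(I)$. Up to $O(\theta/Z^2)$, the cost of a partition is $\sum\nu(I)$ plus the total number of spikes. For $\mathcal T$, step (3) gives $\sum\nu(I)=1+O(Z^{-3})$. So every optimal partition satisfies

$$
\sum_I\nu(I)\le1+O(Z^{-3}). \tag{9}
$$

Call a segment *exceptional* if it has no spike or at least two cores. By step (1), an exceptional segment has $\nu(I)\ge1-O(\theta/Z)$.

Every other segment has $\nu(I)\ge-O(\theta/Z)$. This is clear if it has one spike. Since any two spikes are separated by a core, the only remaining case is that of two spikes with one core between them. By (8), the optimal line is then at most $2Z^3$ at one of the two spikes. That spike alone contributes at least $(1-2\sigma Z^3)^2$ to $\bar E(I)$, which proves the claim.

There are at most $3Z$ segments, so (9) allows at most one exceptional segment. The segment containing the site $0$ is exceptional, because it cannot contain a spike without containing a second anchor core. Hence every other segment has a spike and at most one core.

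Now read the partition from the left. The first segment starts with a core. A nonexceptional segment that starts with a core left of $0$ must reach a spike and stop before the next core. It is therefore exactly one block, and the following segment again starts with a core. The same argument applies from the right. Thus the partition is $\mathcal P_G$ for some window $G$.

(5) *Cost of $\mathcal P_G$.* Suppose that the central segment $I$ of $\mathcal P_G$ contains $b$ blocks. Part 1 applies to the line attaining $\bar E(I)$. It also applies to the line attaining $X(G)$: its weighted residual sum on the cores is at most $Z^4$, so it is bounded by $Z^2$ on the anchor. Using both lines, we obtain

$$
\bar E(I)=b+\theta X(G)+\theta\sum_{k\in G}d_k+O(\theta/Z).
$$

In $\mathcal T$, the same data points cost $1+b+\theta\sum_{k\in G}d_k+O(\theta/Z)$ by part 2. Subtracting this from $1+E(I)$ completes the proof of part 3. ∎

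### A.2 Proof of Lemma 2

(1) We first show that every affine $v$ satisfies

$$
\sum_{k:\ \xi_k\in H_j}\big(W(\eta_k-v(\xi_k))^2-d_k\big)=W\sum_{x\in H_j}(v(x)-v_j(x))^2. \tag{10}
$$

This is clear for $j=0$. Assume it for $j-1$, and put $z=v-v_j$. The left side of (10), divided by $W$, is then

$$
\sum_{H_{j-1}}(z+g)^2+(e-z(t))^2+(e'-z(t+3))^2-e^2-e'^2-\sum_{H_{j-1}}g^2 .
$$

Expanding the squares gives

$$
\sum_{H_j}z^2+2\Big(\sum_{H_{j-1}}zg-e\,z(t)-e'z(t+3)\Big).
$$

Since $3z(x)=(t+3-x)z(t)+(x-t)z(t+3)$, the bracket vanishes by (4). This proves (10).

(2) Let $v\in\mathcal B$ with $v(a_i)=b_i$. The residuals at the other points are at most $2V$. Hence

$$
L_i(v)+16V^2\le-2K^i+16V^2\sum_{k=0}^{i-1}K^k\le-K^i. \tag{11}
$$

For part 1, take $v=v_j$. The core at site $4$ contributes at most $16V^2$, and (10) vanishes. So $X(G)\le-K^i\le-1$.

(3) For part 2, we may drop a final unpaired line core, since it has no discount. It then suffices to show that, for every affine $v$,

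$$
L_i(v)+\chi\,(3V-v(4))^2+W\sum_{H_j}(v-v_j)^2\ge1. \tag{12}
$$

Here $\chi=1$ if $G$ contains the site $4$, and $\chi=0$ otherwise. Since $G$ is not the anchor, we have $i\ge1$ or $\chi=1$. Put $z=v-v_j$ again.

Suppose first that $|z|>1$ somewhere on $[-\Lambda,\Lambda]$. The Cauchy–Schwarz inequality gives $z(0)^2+z'^2>1/(1+\Lambda^2)$, so

$$
\sum_{H_0}z^2=3z(0)^2+2z'^2\ge\Lambda^{-2}.
$$

The last term on the left of (12) is therefore at least $8K^n$, whereas $L_i(v)\ge-4K^n$.

Suppose now that $|z|\le1$ on $[-\Lambda,\Lambda]$. Then $(3V-v(4))^2\ge1$. If $i\ge1$, we also have $|b_i-v(a_i)|\ge2$, and hence $L_i(v)\ge2K^i-4K^{i-1}\ge1$. If $i=0$, then $L_i=0$ and $\chi=1$.

So (12) holds in all cases. ∎

### A.3 Proof of Theorem 3

We first turn the input into a configuration. Remove repeated points, and replace the coordinates $(x,y)$ with $(x',y)$, where $x'=Mx+y$ and $M=2U+1$. Distinct points get distinct integer abscissae.

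A line $\alpha x+\beta y+\zeta=0$ becomes

$$
\alpha x'+(M\beta-\alpha)y+M\zeta=0 .
$$

Since $(\alpha,\beta)\ne(0,0)$ and $M>|\alpha|$, we have $0<|M\beta-\alpha|\le4U^2$. So the line is not vertical, and each of its nonzero vertical residuals is at least $1/(4U^2)$.

Multiply abscissae by $3$ and ordinates by $12U^2$, translate, and sort the points. The result is a configuration with the same incidences, described by fractions with $O(\log U)$ bits.

Apply the constructions of Sections 2.3 and 2.2. There are at most $3n+1$ blocks, so $N\le9n+6$.

If there is no incidence, Lemma 2 gives $X(G)\ge1$ for every window except the anchor. By part 3 of Lemma 1, $\mathcal T$ is then the only optimal partition. If there is an incidence, some window has $X(G)\le-1$, and $\mathcal P_G$ costs less than $\mathcal T$.

It remains to bound the sizes of the numbers. We can take $\Lambda$, $V$ and $K$ to be integers polynomial in $nU$. The sums in (4) and in the discounts depend only on $v_j$, $v_{j-1}$, $t$ and the power sums $\sum_{x\in H_{j-1}}x^s$ for $s=0,1,2$. They are therefore fractions with $O(\log(nU))$ bits, computable with $O(1)$ operations per line.

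The numbers $K^i$, $W$, $Z$, $\theta$, $\sigma$ and $\rho$ can be taken to be powers of two whose exponents are $O(n\log(nU))$ in absolute value. All of them together are obtained with $O(n\log(nU))$ multiplications and divisions. Finally, $\delta_i^2=p/(\gamma w_i)$. This gives the stated format and operation count.

To solve Hopcroft's problem, run the solver and test whether it returns $\mathcal T$. ∎

### A.4 Proof of Theorem 4

(1) *The data.* Put $M=2q^2$, $n=2q^3$ and $n'=q^3$. Take the points

$$
(a_i,b_i)=\big(-1-3i,\ 12M\lceil i/M\rceil\big),\qquad 1\le i\le n.
$$

For integers $1\le\alpha\le q$ and $1\le\beta\le q^2$, define an affine function $\bar v$ by

$$
\bar v(-1-3s)=12M\,\frac{s+M-\beta}{M+\alpha},\qquad s\in\mathbb R .
$$

Number these distinct functions $\bar v_1,\dots,\bar v_{n'}$. Each residual $\bar v_j(a_i)-b_i$ is an integer multiple of $12M/(M+\alpha)\ge6$.

Call $(i,j)$ a *contact* if this residual is zero. For each line and each $\mu\in\{1,\dots,q\}$, the index $i=M(\mu-1)+\alpha\mu+\beta$ gives a contact. So there are at least $q^4$ contacts.

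Now put $v_j=\bar v_j+3$. The points and the $v_j$ form a configuration without incidences. The constructions of Sections 2.3 and 2.2 give data on $N=3(n+1+2n')+3=12q^3+6$ consecutive integers. Lemmas 1 and 2 prove part 1.

Let $l_i$, $r_j$ and $m_0$ be the indices of the sites $a_i$, $6j+4$ and $-2$, respectively.

(2) *Essential pairs.* Let $v_i^*$ be the line through $(a_i,b_i)$ with slope $b_n$. Its residual at every other point is at least $2b_n\ge3$ in absolute value. Thus the same points, together with the lines $v_1,\dots,v_j,v_i^*$, form a configuration. Its only incidence is between point $i$ and the last line.

We choose $\Lambda,V,K,W,Z$ in step (1) large enough to serve for all these finitely many configurations. Their data then agree with ours up to index $r_j$. By Lemmas 1 and 2, the central segment of every optimal partition of the new data starts at $l_i$ and contains the last pair of line cores. Hence all $nn'=2q^6$ pairs $(l_i,r_j)$ are essential, which proves part 2.

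(3) *A batch defines a region of lines.* Fix a batch $(m,\mathcal L,\mathcal R,\psi)$ of complexity $c$. For affine $v$, let $u(v)=(v(x_m),v')/\rho$ be the state of $v/\rho$, and put

$$
\tilde\psi(v)=\psi(u(v))-C(\{1:m\};v)+C(\{1:m_0\};v)-F_{m_0}-1 .
$$

The function $v/\rho$ is admissible in the definitions of $P_{l,m}$ and $Q_{m,r}$, and it has no roughness. For $l_i\in\mathcal L$ and $r_j\in\mathcal R$, inequality (5) therefore gives

$$
\begin{aligned}
\tilde\psi(v)&\le F_{l_i-1}-F_{m_0}+C(\{l_i:m_0\};v),\\
\tilde\psi(v)&\ge F_{r_j}-F_{m_0}-1-C(\{m_0+1:r_j\};v).
\end{aligned}
$$

These inequalities hold on whichever side of $m_0$ the index $m$ lies.

Since $\mathcal T$ is optimal, the value of $F$ at the end of a triple is the total cost of the triples up to that point. Part 1 of Lemma 1 applies to every $v\in\mathcal B$, because $V\le Z$. Parts 1 and 2 of that lemma and identity (10) now yield

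$$
\begin{aligned}
\tilde\psi(v)&\le\theta L_i(v)+O(\theta/Z)&&\text{for }v\in\mathcal B,\ l_i\in\mathcal L,\\
\tilde\psi(v_j)&\ge-\theta(3V-v_j(4))^2-O(\theta/Z)&&\text{for }r_j\in\mathcal R .
\end{aligned}
$$

Define

$$
\mathcal D=\{v\in\mathcal B:\ \tilde\psi(v)>-\theta(16V^2+1)\}.
$$

By the second estimate, $\mathcal D$ contains $v_j$ whenever $r_j\in\mathcal R$. By the first estimate and (11), it contains no line through a point $(a_i,b_i)$ with $l_i\in\mathcal L$.

Identify $v$ with its two coefficients. Then $\mathcal D$ is the projection of a subset of $\mathbb R^3$ defined by at most $c+5$ polynomial inequalities of degree at most $\max(c,2)$. The sign conditions of $s$ polynomials of degree at most $d$ in three variables have $O((sd)^3)$ connected components in total (Pollack and Roy, 1993). Projection does not increase the number of components, so $\mathcal D$ has $O(c^6)$ components.

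(4) *A component carries few contacts.* Fix a component of $\mathcal D$. Let $\mathcal J$ be the set of $j$ such that $r_j\in\mathcal R$ and $v_j$ lies in this component. We count the contacts $(i,j)$ with $l_i\in\mathcal L$ and $j\in\mathcal J$.

For such a contact, $v_j(a_i)-b_i=3$. The continuous function $v\mapsto v(a_i)-b_i$ has no zero on the component, so it is positive there. Thus $\bar v_{j'}(a_i)-b_i>-3$ for all $j'\in\mathcal J$, and by step (1) these residuals are nonnegative. Consequently, the point $(a_i,b_i)$ lies on the graph of the concave function $\min_{j'\in\mathcal J}\bar v_{j'}$.

Lines with at most one counted contact contribute at most $|\mathcal J|$ contacts. A line with two or more agrees with the concave function between its outermost contact points. It is therefore a left or right tangent at each of its contact points. A point has only two one-sided tangents, so these lines contribute at most $2|\mathcal L|$ contacts.

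Summing over the components, the batch covers $(l_i,r_j)$ for at most $|\mathcal R|+O(c^6)|\mathcal L|$ contacts $(i,j)$. By step (2), a certificate must cover these pairs for all contacts, of which there are at least $q^4$. Its size is therefore $\Omega(q^4/c^6)=\Omega(N^{4/3}/c^6)$. ∎

### A.5 Proof of Theorem 5

We use the following result of Agarwal and Matoušek (1993). Fix $d\ge4$ and $\varepsilon>0$, and let $n\le\mu\le n^{\lfloor d/2\rfloor}$. An intersection of $n$ halfspaces in $\mathbb R^d$ can be preprocessed with $O(\mu^{1+\varepsilon})$ time and memory. Afterwards, the first bounding hyperplane hit by a ray from an interior point can be found in time $O(n\mu^{-1/\lfloor d/2\rfloor}\log^{O(1)}n)$.

(1) *Computing the quadratics.* Fix $m$. Let $\Gamma_r(u,u')$ be defined like $Q_{m,r}(u)$, but with the state at $x_r$ also prescribed to be $u'$. Let $\kappa_r(u',u'')$ be the minimal value of $\int_{x_r}^{x_{r+1}}f''^2$ for given states at both ends. It is the explicit quadratic form of cubic Hermite interpolation (Storath and Weinmann, 2024, Section 2.3).

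We have $\Gamma_{m+1}(u,u')=\lambda\kappa_m(u,u')+w_{m+1}(y_{m+1}-u_1')^2$, and

$$
\begin{aligned}
\Gamma_{r+1}(u,u'')&=\min_{u'}\big(\Gamma_r(u,u')+\lambda\kappa_r(u',u'')\big)+w_{r+1}(y_{r+1}-u''_1)^2,\\
Q_{m,r}(u)&=\min_{u'}\Gamma_r(u,u').
\end{aligned}
$$

In both minimizations the Hessian in $u'$ is positive definite, because a function with zero roughness and one zero state vanishes. Each step is thus a Schur complement of constant size. Hence the first $n$ functions $Q_{m,r}$ are obtained with $O(n)$ operations. The same recursion to the left gives the $P_{l,m}$, once the values $F_{l-1}$ are known.

The form $u^T(A+B)u$ is the minimal energy on $\{l:r\}$ for zero data values and state $u$. It vanishes only if the minimizer is affine and zero at $x_m$ and $x_{m+1}$, which forces $u=0$. So $A+B$ is positive definite, as claimed in Section 2.5.

(2) *Minimizing across a cut.* Suppose that $n$ functions $P_{l,m}$ and at most $n$ functions $Q_{m,r}$ are given. By (6),

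$$
\varphi_l(z_r(t))=\det(A+B)\big(F_{l-1}+1+E(\{l:r\})-t\big).
$$

All these values are positive at $t=0$. The ray $z_r(t)$, $t\ge0$, therefore starts in the interior of $\bigcap_l\{\varphi_l\ge0\}$. The first hyperplane that it hits belongs to a minimizing left bound $l$.

Apply the cited result with $d=13$ and $\mu=n^{12/7}$. Each query takes time $O(n^{5/7}\log^{O(1)}n)$. After adjusting $\varepsilon$, all minima are found with $O(n^{12/7+\varepsilon})$ operations. The choice $\mu=n$ gives $O(n^{11/6+\varepsilon})$ operations and $O(n^{1+\varepsilon})$ memory.

(3) *The recursion.* We process a range $\{a:b\}$ under the following invariant. The values $F_0,\dots,F_{a-1}$ are known, and each $r\in\{a:b\}$ stores its best candidate in (2) among all $l<a$.

If $a=b$, we add the candidate $l=a$, whose segment has energy zero, and obtain $F_a$. Otherwise we put $m=\lfloor(a+b)/2\rfloor$ and proceed in three stages:

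1. Process $\{a:m\}$.
2. Use steps (1) and (2) to update every $r\in\{m+1:b\}$ with its best left bound in $\{a:m\}$.
3. Process $\{m+1:b\}$.

The invariant holds at both recursive calls. The operation count $\tau(n)$ for a range of length $n$ satisfies

$$
\tau(n)\le\tau(\lceil n/2\rceil)+\tau(\lfloor n/2\rfloor)+O(n^{12/7+\varepsilon}).
$$

Hence $\tau(N)=O(N^{12/7+\varepsilon})$. The same argument applies to the variant with less memory, where each search structure is discarded after use.

The stored left bounds give an optimal partition. The smoothing splines on its segments are then computed with $O(N)$ further operations by a standard banded solver. ∎
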